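\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cX}{{\cal X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\title{The sharp amount of scaling in iterative proportional scaling via decomposable submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much scaling is allowed in iterative proportional scaling via decomposable submodels. Endo and Takemura proved convergence to the maximum likelihood estimate (MLE) when the exponent of the scaling factor is found from a nonlinear equation at every step. They left open whether the exponent one will do. We attach to each submodel an integer $w$, computable in polynomial time, and prove that the fixed exponent $1/w$ gives convergence for every table and every order that visits each submodel infinitely often. For every model and submodel, $1/w$ is the largest exponent that can never decrease the likelihood. For every $w\ge2$, each larger exponent gives divergence in some cycle model. Close to the MLE the threshold is $2/w$. We also show that the exponent one fails for the cycle models on which the procedure was originally tested, even for positive tables.
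\end{abstract}

\noindent
{\it Keywords and phrases:} \ clique separator, decomposable model, hierarchical model, iterative proportional fitting, Kullback-Leibler divergence, step size.

\section{Introduction}

Iterative proportional scaling (IPS) goes back to Deming and Stephan \cite{DS}, and Csisz\'ar \cite{Cs} established its convergence by means of $I$-projections. Darroch and Ratcliff \cite{DR} showed that $m$ marginals can be scaled simultaneously if each factor is raised to the power $1/m$. Block versions of their method are treated by Byrne \cite{By}. More recent analyses, including geometric rates, are given by She and Tang \cite{ST} and by Eckstein and Lakhal \cite{EL}.

Endo and Takemura \cite{ET} proposed to scale by the ratio of the fits of a decomposable submodel to the data and to the current estimate. The separator marginals enter this ratio with negative powers, so the results above do not cover it. Their main theorem (\cite[Theorem 3.1]{ET}) states that cycling through submodels gives convergence to the MLE, provided that the ratio is raised to the power $\alpha_0$ which preserves the total mass. This exponent has to be computed anew at each step, and no lower bound for it is given. They recommend the exponent one on numerical evidence and leave its convergence open. To our knowledge the question has remained open.

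In this paper we strengthen their theorem and answer the question. We define the coupling number $w$ of a submodel from the interaction graph alone, and prove that $\alpha_0\ge1/w$. Hence no equation needs to be solved. We prove convergence for arbitrary orders of the submodels, with a geometric rate for the cyclic order when the MLE is positive. The value $1/w$ is sharp in two senses. It is the infimum of $\alpha_0$ for every single pair of a model and a submodel. Moreover, for every $w\ge2$, no larger constant exponent gives convergence for all families of submodels with coupling number $w$.

The main tool is an inequality for the Kullback-Leibler divergence whose best constant is $w$. Related inequalities for product reference measures are given by Madiman and Tetali \cite{MT}. The passage from an entropy inequality to a bound on the total mass is the duality used by Carlen and Cordero-Erausquin \cite{CC}. The update can also be read as a dual preconditioned gradient step in the sense of Maddison et al.\ \cite{MPTD}. They assume a relative smoothness constant to be given, and our inequality identifies this constant for the present problem.

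Section \ref{sec:pre} fixes the notation and recalls the algorithms of \cite{ET}. In Section \ref{sec:main} we define the coupling number, prove convergence and optimality, and study the iteration near the MLE. Section \ref{sec:cycle} contains the divergence results for cycle models. We close with some discussions in Section \ref{sec:disc}.

\section{Preliminaries}
\label{sec:pre}

Our notation is close to that of \cite{ET} and Lauritzen \cite{La}. The set of variables is $\Delta$, the set of cells is $\cI$, and $r$ is the empirical distribution of the table. For a distribution $p$ and $A\subset\Delta$, the marginal on $A$ is $p[A]$, with values $p(i_A)$. We write $s\ll p$ if $p(i)=0$ implies $s(i)=0$. The Kullback-Leibler divergence is $I(s:p)=\sum_i s(i)\log\{s(i)/p(i)\}$. It does not increase under marginalization, and it satisfies Pinsker's inequality $\|s-p\|_1^2\le2I(s:p)$.

Let $\cC$ be a generating class, that is, a family of pairwise incomparable sets, with union $\Delta$. The hierarchical model $M(\cC)$ consists of the distributions which are products of nonnegative functions of $i_C$, $C\in\cC$. Its interaction graph $G$ joins two variables if they lie in a common generator. The MLE $\hat p$ is the unique distribution of maximum entropy with $\hat p[C]=r[C]$ for all $C\in\cC$. It may have zeros. If it is positive, it belongs to $M(\cC)$.

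A generating class $\cD$ is {\em decomposable} if its members are the nodes of a junction tree. This is a tree in which every node on the path between $C$ and $C'$ contains $C\cap C'$. The intersections of adjacent nodes form the multiset $\cS$ of {\em separators}. For every distribution $p$,
\[
p_\cD=\frac{\prod_{C\in\cD}p[C]}{\prod_{S\in\cS}p[S]}\qquad(0/0=0)
\]
is a distribution of the variables in $\bigcup\cD$, with marginals $p[C]$, $C\in\cD$. If $s[C]\ll p[C]$ for all $C\in\cD$, we put
\[
I_\cD(s:p)=\sum_{C\in\cD}I(s[C]:p[C])-\sum_{S\in\cS}I(s[S]:p[S]).
\]
Then
\begin{equation}\label{eq:lower}
I_\cD(s:p)=I(s_\cD:p_\cD)\ge\max_{C\in\cD}I(s[C]:p[C]).
\end{equation}
We call $\cD$ a {\em submodel} if each of its members is contained in a member of $\cC$. As in \cite{ET}, submodels are decomposable and have nonempty separators. Submodels $\cD_1,\dots,\cD_u$ {\em span} the model if every $C\in\cC$ belongs to some $\cD_j$.

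We use the decomposition of a graph by complete separators (Tarjan \cite{Ta}, Leimer \cite{Le}). It provides a decomposable class $\cB$, whose members we call {\em bags}, with the following properties.
\begin{itemize}
\item Every complete set of $G$ is contained in a bag.
\item If $B\in\cB$ and $S$ is complete or empty, then $B\setminus S$ is empty or connected in $G$.
\end{itemize}
Let $\cT$ be the multiset of separators of $\cB$, some of which may be empty. Every $p\in M(\cC)$ factorizes over the bags, so that $p=p_\cB$ (see \cite{La}). Hence for $s\ll p$
\begin{equation}\label{eq:bags}
I_\cB(s:p)=I(s:p)-I(s:s_\cB)\le I(s:p).
\end{equation}

Let $p\in M(\cC)$ with $r\ll p$. The update of $p$ via a submodel $\cD$ with exponent $\alpha>0$ is
\begin{equation}\label{eq:update}
p'=\frac{p}{g(\alpha)}\left(\frac{r_\cD}{p_\cD}\right)^{\alpha},\qquad
g(\alpha)=\sum_{i:\,p(i)>0}p(i)\left(\frac{r_\cD(i)}{p_\cD(i)}\right)^{\alpha},
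\end{equation}
where $p'(i)=0$ if $p(i)=0$. Since $r_\cD$ is positive on the support of $r$, we again have $p'\in M(\cC)$ and $r\ll p'$.

\bigskip\noindent
{\bf Algorithm A}\qquad Let $\cD_1,\dots,\cD_u$ span the model and let $p^{(0)}$ be uniform. For $t=0,1,\dots$, obtain $p^{(t+1)}$ by updating $p^{(t)}$ via $\cD_{j(t)}$ with exponent $\alpha^{(t)}$.

\bigskip
The order is {\em cyclic} if $j(t)=(t\bmod u)+1$. In cyclic order, the choice $\alpha^{(t)}=1$ is Algorithm 1 of \cite{ET}. The choice of the positive root $\alpha_0^{(t)}$ of $g(\alpha)=1$ is their Algorithm 3.

\section{Scaling with an explicit exponent}
\label{sec:main}

In this section we introduce the coupling number and show that it governs both the global and the local behavior of Algorithm A.

\subsection{The coupling number and the proposed algorithm}

Let $\cD$ be a submodel and let $S\in\cS$ or $S=\emptyset$. For $C\in\cD$ the set $C\setminus S$ is nonempty and complete, so it lies in one connected component of $G-S$. We say that $S$ {\em splits} a subfamily $\cA\subset\cD$ if the sets $C\setminus S$, $C\in\cA$, do not all lie in the same component. The {\em coupling number} of $\cD$ is
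\begin{equation}\label{eq:w}
w=\max_{\cA\subset\cD}\bigl(|\cA|-\#\{S\in\cS: S\text{ splits }\cA\}\bigr),
\end{equation}
where separators are counted with multiplicity. Clearly $1\le w\le|\cD|$.

The coupling number can be computed in polynomial time. Fix $C_0\in\cD$, and join $C\in\cD$ to $S\in\cS$ if $S$ splits $\{C_0,C\}$. In this bipartite graph $C_0$ is isolated, and the neighbors of a family $\cA\ni C_0$ are the separators which split it. By the deficiency form of Hall's theorem, $w=|\cD|-\min_{C_0}\mu(C_0)$, where $\mu(C_0)$ is the size of a maximum matching.

\begin{ex}\label{ex:w}
If $\cC$ consists of the edges of a cycle and $\cD$ is a path in it, then no separator disconnects $G$, and $w=|\cD|$.

Next let $\cC$ consist of the edges of $m$ triangles which share one vertex, and let $\cD$ consist of the $2m$ edges at that vertex. A family lying in one triangle is not split, and any other family is split by all $2m-1$ separators. Hence $w=2$ for every $m$.
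\end{ex}

The following lemma is the basis of our results.

\begin{lemma}\label{lem:key}
Let $h$ be a real function on the subsets of $\Delta$, nondecreasing under inclusion, with $h(\emptyset)=0$. Then
\begin{equation}\label{eq:comb}
\sum_{C\in\cD}h(C)-\sum_{S\in\cS}h(S)\le w\Bigl(\sum_{B\in\cB}h(B)-\sum_{T\in\cT}h(T)\Bigr).
\end{equation}
In particular, for all $p\in M(\cC)$ and $s\ll p$,
\begin{equation}\label{eq:key}
I_\cD(s:p)\le w\,I(s:p).
\end{equation}
\end{lemma}

\begin{proof}
For every complete set $A$ fix a bag $B(A)\supset A$. Let $\tau\ge0$, and call a set $A$ {\em high} if $h(A)>\tau$. Supersets of high sets are high. Hence the high bags and the edges with high separators form a subforest of the junction tree of $\cB$. The number of its components is
\[
N(\tau)=\#\{\text{high }B\in\cB\}-\#\{\text{high }T\in\cT\}.
\]
For a component $K$, let $\cA_K$ consist of the high $C\in\cD$ with $B(C)\in K$, and let $\cS_K$ consist of the high $S\in\cS$ with $B(S)\in K$. These families partition the high members of $\cD$ and of $\cS$.

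We claim that every $S\in\cS$ which splits $\cA_K$ belongs to $\cS_K$. Suppose that $S$ contains the separator of no edge of $K$. The sets $B\setminus S$, $B\in K$, are connected, and those of adjacent bags then intersect. Their union is therefore connected in $G-S$. It contains $C\setminus S$ for all $C\in\cA_K$, so $S$ does not split $\cA_K$.

Thus a separator $S$ splitting $\cA_K$ contains the separator $T$ of an edge of $K$, and so $S$ is high. All bags on the path from $B(S)$ to that edge contain $T$. Hence all separators on this path are high, and $B(S)\in K$. This proves the claim.

By (\ref{eq:w}) we obtain $|\cA_K|-|\cS_K|\le w$. Summing over $K$ gives
\begin{equation}\label{eq:level}
\#\{\text{high }C\in\cD\}-\#\{\text{high }S\in\cS\}\le wN(\tau).
\end{equation}
Integration over $\tau\ge0$ yields (\ref{eq:comb}). For (\ref{eq:key}), take $h(A)=I(s[A]:p[A])$ and use (\ref{eq:bags}).
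\end{proof}

We now apply this to the update (\ref{eq:update}). If $s\ll p'$, then $s\ll p$ and $s[C]\ll r[C]$ for $C\in\cD$. Taking the expectation of $\log(p/p')$ under $s$, we obtain
\begin{equation}\label{eq:id}
I(s:p')-I(s:p)=\alpha\{I_\cD(s:r)-I_\cD(s:p)\}+\log g(\alpha),
\end{equation}
where all terms are finite.

\begin{lemma}\label{lem:step}
Let $p\in M(\cC)$, $r\ll p$, and $p[C]\ne r[C]$ for some $C\in\cD$. Then $g(\alpha)=1$ has a unique positive root $\alpha_0$, and
\[
\alpha_0\ge1/w.
\]
For $0<\alpha\le\alpha_0$ we have $g(\alpha)\le1$ and
\begin{equation}\label{eq:descent}
I(r:p)-I(r:p')\ge\alpha I_\cD(r:p).
\end{equation}
\end{lemma}

\begin{proof}
Put $s=p'$ in (\ref{eq:id}). By (\ref{eq:lower}) and (\ref{eq:key}),
\[
\log g(\alpha)=\alpha I_\cD(p':p)-I(p':p)-\alpha I_\cD(p':r)\le(\alpha w-1)I(p':p).
\]
Hence $g\le1$ on $(0,1/w]$. The expectation of $\log(r_\cD/p_\cD)$ under $r$ is $I_\cD(r:p)>0$, so $r_\cD>p_\cD$ at some cell in the support of $p$. Therefore $g$ is strictly convex on $(0,\infty)$ and tends to infinity. It follows that $\{\alpha>0:g(\alpha)\le1\}$ is an interval $(0,\alpha_0]$, and that $g<1$ in its interior. Finally (\ref{eq:descent}) follows from (\ref{eq:id}) with $s=r$.
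\end{proof}

If $p[C]=r[C]$ for all $C\in\cD$, then $g\equiv1$ and $p'=p$ for every exponent. In this case we set $\alpha_0=1$. Writing $w_j$ for the coupling number of $\cD_j$, we arrive at the following procedure.

\bigskip\noindent
{\bf Algorithm B}\qquad Run Algorithm A with $\alpha^{(t)}=1/w_{j(t)}$.

\subsection{Correctness of the algorithms}

In the next theorem the order of the submodels is arbitrary, and both the table and the MLE may have zeros. The treatment of arbitrary orders by a condition of divergent sums follows the idea of Aharoni and Censor \cite{AC} for Euclidean projections. We abbreviate $I_{\cD_j}$ to $I_j$.

\begin{theorem}\label{thm:conv}
In Algorithm A let $0<\alpha^{(t)}\le\alpha_0^{(t)}$ for all $t$. This condition holds whenever $0<\alpha^{(t)}\le1/w_{j(t)}$.
\begin{enumerate}
\item[(i)] The likelihood is nondecreasing, the sequence $p^{(t)}$ converges, and
\[
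\sum_{t\ge0}\alpha^{(t)}I_{j(t)}(r:p^{(t)})\le\log|\cI|.
\]
\item[(ii)] If $\sum_{t:\,j(t)=j}\alpha^{(t)}=\infty$ for every $j$, the limit is $\hat p$.
\item[(iii)] If the order is cyclic, $\inf_t\alpha^{(t)}>0$ and $\hat p$ is positive, then $I(\hat p:p^{(t)})\to0$ geometrically.
\end{enumerate}
\end{theorem}

\begin{proof}
The assertion about $1/w_{j(t)}$ is Lemma \ref{lem:step}.

(i) Put $\ell_t=I(r:p^{(t)})$. By (\ref{eq:descent}), $\ell_t$ decreases to a limit $\ell_\infty\ge0$. The bound on the series follows from $\ell_0\le\log|\cI|$.

Let $p^*$ be a limit point of $p^{(t)}$. The supports of the iterates decrease, so $p^*\ll p^{(t)}$ for all $t$. Put $e_t=I(p^*:p^{(t)})$. By (\ref{eq:id}),
\begin{equation}\label{eq:et}
e_{t+1}-e_t\le\alpha^{(t)}I_{j(t)}(p^*:r).
\end{equation}
Let $R<\infty$ be the maximum of $I_j(p^*:r)$ over the indices $j$ which are used. Call $j$ {\em fitted} if $p^*[C]=r[C]$ for all $C\in\cD_j$. If $j(t)$ is fitted, the right-hand side of (\ref{eq:et}) vanishes. By (\ref{eq:lower}) and Pinsker's inequality, there are $c,\varepsilon>0$ such that $e_t<\varepsilon$ implies $I_j(r:p^{(t)})\ge c$ for every $j$ which is not fitted. So if $e_t<\varepsilon$ and $j(t)$ is not fitted, then $\ell_t-\ell_{t+1}\ge c\alpha^{(t)}$. Consequently
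\[
W_t=e_t+\frac Rc(\ell_t-\ell_\infty)
\]
satisfies $W_{t+1}\le W_t$ whenever $W_t<\varepsilon$. Since $W_t\to0$ along a subsequence, $W_t\to0$. Hence $p^{(t)}\to p^*$.

(ii) If $j$ were not fitted, we would have $I_j(r:p^{(t)})\ge c$ for all large $t$, and the series in (i) would diverge. Thus $r$, $p^*$ and $\hat p$ have the same marginals on $\cC$. Each $r_{\cD_j}$ is positive on the support of $\hat p$, so $\hat p\ll p^{(t)}$ by induction. As $p^{(t)}\in M(\cC)$,
\begin{equation}\label{eq:same}
\sum_i r(i)\log p^{(t)}(i)=\sum_i p^*(i)\log p^{(t)}(i)=\sum_i\hat p(i)\log p^{(t)}(i).
\end{equation}
The last sum is at most $\sum\hat p\log\hat p$, and the middle one tends to $\sum p^*\log p^*$. Hence the entropy of $p^*$ is at least that of $\hat p$, and $p^*=\hat p$.

(iii) The iterates are positive and converge to $\hat p$, so they are bounded away from zero. All constants below are independent of $t$. Put $d_t=\ell_t-\ell_{t+1}$. On distributions bounded away from zero the divergence is comparable to the squared Euclidean distance. Hence $I_j(p^{(t)}:r)=O(I_j(r:p^{(t)}))$ by the equality in (\ref{eq:lower}). From (\ref{eq:id}) with $s=p^{(t)}$ and from (\ref{eq:descent}),
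\[
\|p^{(t+1)}-p^{(t)}\|_1^2\le2I(p^{(t)}:p^{(t+1)})\le2\alpha^{(t)}I_{j(t)}(p^{(t)}:r)=O(d_t).
\]
By (\ref{eq:lower}) and (\ref{eq:descent}) we also have $\|r[C]-p^{(t)}[C]\|_1^2=O(d_t)$ for $C\in\cD_{j(t)}$. Every generator is visited within $u$ steps, so
\[
\rho_t:=\max_{C\in\cC}\|r[C]-p^{(t)}[C]\|_1=O\bigl((\ell_t-\ell_{t+u})^{1/2}\bigr).
\]
Write $\log(\hat p/p^{(t)})=\sum_{C\in\cC}\theta_C(i_C)$, choosing the $\theta_C$ by a fixed linear map of the left-hand side. Then $\|\theta_C\|_\infty=O(\|\hat p-p^{(t)}\|_1)=O(e_t^{1/2})$, and
\[
e_t\le\sum_i(\hat p(i)-p^{(t)}(i))\log\frac{\hat p(i)}{p^{(t)}(i)}=O(\rho_te_t^{1/2}).
\]
By (\ref{eq:same}), $\ell_t-e_t$ is constant. Therefore $e_t=O(\rho_t^2)=O(e_t-e_{t+u})$, which gives geometric convergence.
\end{proof}

\begin{corollary}
Algorithm B and Algorithm 3 of \cite{ET} converge to the MLE in every order which uses each submodel infinitely often. In cyclic order they converge geometrically if the MLE is positive.
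\end{corollary}

\begin{proof}
In both algorithms $1/w_{j(t)}\le\alpha^{(t)}\le\alpha_0^{(t)}$ by Lemma \ref{lem:step}.
\end{proof}

Corollary 3.1 of \cite{ET} is stated for $0<\alpha^{(t)}\le\alpha_0^{(t)}$ without a lower bound. Some condition such as that in (ii) is needed there, because for a positive table sufficiently small summable exponents keep all iterates close to the uniform distribution.

\subsection{Optimality of the exponent}

We show that $1/w$ cannot be improved for any model and any submodel. We need distributions with a rare cell which can be recognized from prescribed marginals only.

\begin{lemma}\label{lem:rare}
Let $\cX$ be a nonempty family of nonempty connected subsets of $G$, and let each variable have at least $|\cX|+1$ levels. Put $\chi(A)=1$ if $A$ meets every member of $\cX$, and $\chi(A)=0$ otherwise. There are a cell $0$ and a sequence of positive rational distributions $p\in M(\cC)$ along which
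\[
p(0)/p(0_A)\to\chi(A)\qquad\text{for all }A\subset\Delta.
\]
In particular $p(0)\to0$.
\end{lemma}

\begin{proof}
For each variable, name one level $0$ and one level $X$ for each $X\in\cX$. Consider the following conditions on a cell.
\begin{itemize}
\item For each variable $\delta$: its level is $0$ or a set $X$ containing $\delta$.
\item For each $X$ and each edge of $G$ inside $X$: both ends have level $X$, or neither has.
\end{itemize}
Call a cell {\em legal} if all conditions hold. Since $X$ is connected, in a legal cell the set of variables with level $X$ is either empty or equal to $X$.

Fix $\delta_X\in X$ for each $X$, and let $L$ be a positive integer. Give the cell $i$ the weight $L^{a-(|\cX|+1)b}$, where $a=\#\{X:i_{\delta_X}=X\}$ and $b$ is the number of violated conditions. This is a product of functions of single variables and of edges, so the normalized weights define $p\in M(\cC)$. The cell $0=(0,\dots,0)$ has weight one. The other legal cells have weight at least $L$, and illegal cells have weight at most $1/L$. A legal cell $i\ne0$ with $i_A=0_A$ exists if and only if $\chi(A)=0$. Now let $L\to\infty$. The last assertion is the case $A=\emptyset$.
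\end{proof}

\begin{theorem}\label{thm:opt}
Let $\cD$ be any submodel of any hierarchical model, and let each variable have at least $|\cD|+1$ levels. For every $\alpha>1/w$ there are a positive table and a positive $p\in M(\cC)$ such that $I(r:p')>I(r:p)$. Consequently the infimum of $\alpha_0$ over all tables and current estimates is $1/w$, and $w$ is the best constant in (\ref{eq:key}).
\end{theorem}

\begin{proof}
Let $\cA$ attain the maximum in (\ref{eq:w}). For each $S\in\cS\cup\{\emptyset\}$ which does not split $\cA$, take the component of $G-S$ containing all $C\setminus S$, $C\in\cA$. Let $\cX$ be the family of these components. The empty set does not split $\cA$, because the separators of $\cD$ are nonempty. Thus $1\le|\cX|\le|\cD|$. We have $\chi(C)=1$ for $C\in\cA$, and $\chi(S)=0$ if $S$ does not split $\cA$. Hence
\[
\omega:=\alpha\Bigl(\sum_{C\in\cD}\chi(C)-\sum_{S\in\cS}\chi(S)\Bigr)\ge\alpha w>1.
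\]

Take $p$ from Lemma \ref{lem:rare}, put $\pi=p(0)$, and let $1_0$ be the indicator of the cell $0$. For fixed $x\ge1$ and small $\pi$,
\[
s_x=p+(x-1)\pi(1_0-p)
\]
is a positive distribution, and $s_1=p$. We claim that for fixed $x,y\ge1$
\begin{equation}\label{eq:limit}
\pi^{-1}I(s_x[A]:s_y[A])\to\chi(A)\phi(x,y),\qquad\phi(x,y)=x\log\frac xy-x+y.
\end{equation}
The two marginals are proportional outside $0_A$. Their divergence therefore equals that of two Bernoulli distributions with means $m+(x-1)\pi(1-m)$ and $m+(y-1)\pi(1-m)$, where $m=p(0_A)$. If $\chi(A)=1$, these means are asymptotic to $x\pi$ and $y\pi$, which gives (\ref{eq:limit}). If $\chi(A)=0$, we bound the divergence by the $\chi^2$-distance, which is $O(\pi^2/m)=o(\pi)$.

Let $y$ be an integer, $r=s_y$ and $x=y^\omega$. Since $r$ is positive and rational, it comes from a positive table. Subtract (\ref{eq:id}) for $s=s_x$ from (\ref{eq:id}) for $s=r$, and use $I(s_x:p')\ge0$. This gives
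\[
I(r:p')-I(r:p)\ge\alpha\{I_\cD(s_x:p)-I_\cD(s_x:r)-I_\cD(r:p)\}-I(s_x:p).
\]
By (\ref{eq:limit}), the right-hand side divided by $\pi$ tends to
\[
\omega(x-y)\log y-\phi(x,1)=y^\omega-1-\omega y\log y.
\]
This is positive for large $y$, which proves the first assertion. For such $r$ and $p$ we have $\alpha_0<\alpha$ by (\ref{eq:descent}), so the infimum of $\alpha_0$ is $1/w$. A smaller constant in (\ref{eq:key}) would give a larger lower bound for $\alpha_0$ by the proof of Lemma \ref{lem:step}.
\end{proof}

\subsection{Behavior near the maximum likelihood estimate}

In this subsection $\hat p$ is positive, the order is cyclic, and $\cD_j$ is used with a constant exponent $\alpha_j$. We work with functions of mean zero in $L^2(\hat p)$. Let $V$ be the subspace of those which are sums of functions of $i_C$, $C\in\cC$, and let $E_A$ be the conditional expectation given $i_A$. Let $\cS_j$ denote the separators of $\cD_j$.

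The positive members of $M(\cC)$ are parametrized by $p\propto\hat pe^F$, $F\in V$. Since $r$ and $\hat p$ have the same marginals on $\cC$, the update is, up to an additive constant,
\[
F\mapsto F-\alpha_j\Bigl(\sum_{C\in\cD_j}\log E_Ce^F-\sum_{S\in\cS_j}\log E_Se^F\Bigr).
\]
Hence the Jacobian of one cycle at the MLE is the restriction to $V$ of
\[
\Phi=(\mathrm{Id}-\alpha_uP_u)\cdots(\mathrm{Id}-\alpha_1P_1),\qquad
P_j=\sum_{C\in\cD_j}E_C-\sum_{S\in\cS_j}E_S.
\]
Each $P_j$ is self-adjoint with range in $V$.

\begin{proposition}\label{prop:stable}
If $0<\alpha_j\le2/w_j$ and $\alpha_j<2$ for all $j$, then $\Phi$ has norm less than one on $V$. Hence the iteration converges geometrically from all points of $M(\cC)$ sufficiently close to $\hat p$.
\end{proposition}

\begin{proof}
Let $F\ne0$ have mean zero and put $h(A)=\|E_AF\|^2$. For $s=\hat p(1+\varepsilon F)$ we have $I(s[A]:\hat p[A])=\varepsilon^2h(A)/2+o(\varepsilon^2)$. Thus (\ref{eq:lower}), (\ref{eq:comb}) and (\ref{eq:bags}) give
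\begin{equation}\label{eq:quad}
\max_{C\in\cD_j}h(C)\le\langle F,P_jF\rangle\le w_j\Bigl(\sum_{B\in\cB}h(B)-\sum_{T\in\cT}h(T)\Bigr)\le w_j\|F\|^2.
\end{equation}

We show that $\langle F,P_jF\rangle<w_j\|F\|^2$ if $w_j\ge2$. This is clear if $h^*=\max_Bh(B)$ is zero. Otherwise take $\tau$ slightly below $h^*$ in the proof of Lemma \ref{lem:key}. Then all high subsets of bags have $h=h^*$, so $E_AF=E_{A'}F$ for any two such sets with $A\subset A'$. It follows that $E_CF$ is the same function for all $C\in\cA_K$. Let $C,C'\in\cA_K$. Since $\hat p$ is positive, this function depends only on $i_{C\cap C'}$, and so $C\cap C'$ is high.

Therefore $\cA_K$ lies in a single component of the high subforest of the junction tree of $\cD_j$. The left-hand side of (\ref{eq:level}) counts these components, so it is at most $N(\tau)<w_jN(\tau)$. This holds on an interval of $\tau$, and hence the middle inequality in (\ref{eq:quad}) is strict.

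The spectrum of $\alpha_jP_j$ is thus contained in $[0,2)$. Hence $\mathrm{Id}-\alpha_jP_j$ strictly decreases the norm of $F$ unless $P_jF=0$, in which case it fixes $F$. If $\|\Phi F\|=\|F\|$, then $P_jF=0$ for all $j$. By (\ref{eq:quad}), $E_CF=0$ for all $C\in\cC$, so $F$ is orthogonal to $V$.
\end{proof}

\begin{proposition}\label{prop:unstable}
Suppose that $\cD_j\subset\cC$ for all $j$, and that $G$ and all $G-S$, $S\in\bigcup_j\cS_j$, are connected, so that $w_j=|\cD_j|$. If $\lambda=\prod_j(1-\alpha_jw_j)$ satisfies $|\lambda|>1$, then there is a positive table, with sufficiently many levels, for which $\Phi$ has an eigenvalue of modulus greater than one on $V$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:rare} to the family consisting of $\Delta$ and all the sets $\Delta\setminus S$. Then $\chi=1$ on the generators and $\chi=0$ on the separators. Take $r=p$, so that $\hat p=p$. Put $\pi=p(0)$ and $F=(1_0-\pi)/\sqrt{\pi(1-\pi)}$. Then $\|F\|=1$ and
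\[
\|E_AF\|^2=\frac{\pi/p(0_A)-\pi}{1-\pi}\to\chi(A).
\]
Hence $\|P_jF-w_jF\|\to0$ and $\|\Phi F-\lambda F\|\to0$. In orthonormal bases the matrices of $\Phi$ are bounded and of fixed size, and each of their limit points has the eigenvalue $\lambda$. So $\Phi$ has an eigenvalue tending to $\lambda$. Since $\Phi-\mathrm{Id}$ has range in $V$, every eigenvalue other than one is an eigenvalue on $V$.
\end{proof}

For a cycle of length $J$ spanned by two paths with $J-1$ edges, these propositions show that a common exponent $\alpha$ is locally stable for all positive tables if and only if $\alpha\le2/(J-1)$.

\section{Divergence for cycle models}
\label{sec:cycle}

A decrease of the likelihood at one step does not by itself exclude convergence. In this section we prove that the iteration started at the uniform distribution can actually diverge.

Consider the $J$-cycle model, $J\ge4$. The edge $e$ is $\{e,e+1\}$ for $e<J$, and the edge $J$ is $\{J,1\}$. Let the levels of every variable be the elements of a finite abelian group $\Gamma$, and fix $c\in\Gamma$. Define the increments
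\[
z_e=i_{e+1}-i_e\quad(e<J),\qquad z_J=i_1-i_J+c.
\]
A cell is specified by $i_1$ and a vector $z$ with $\sum_ez_e=c$.

Suppose that $r$ depends only on $z$ and that the submodels are paths. By induction the iterates have the form $p\propto\prod_eA_e(z_e)$, starting from $A_e\equiv1$. All one-dimensional marginals are uniform, so the separators play no role, and the update is
\begin{equation}\label{eq:edge}
A_e(\gamma)\leftarrow A_e(\gamma)\left(\frac{r(z_e=\gamma)}{p(z_e=\gamma)}\right)^{\alpha}
\end{equation}
simultaneously for all edges $e$ of the path. We shall use the fact that
\begin{equation}\label{eq:free}
p(z_e=\gamma)\propto A_e(\gamma)\quad\text{if $A_f$ is constant for some }f\ne e.
\end{equation}

\subsection{The threshold for a constant exponent}

By Theorem \ref{thm:conv}, a constant exponent $\alpha\le1/w$ gives convergence whenever all coupling numbers are at most $w$. The next theorem is the converse.

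\begin{theorem}\label{thm:div}
Let $w\ge2$ be an integer and $\alpha>1/w$. There are a cycle model, a spanning family of submodels with coupling number $w$, and a table, such that Algorithm A in cyclic order with constant exponent $\alpha$ satisfies $I(r:p^{(t)})\to\infty$.
\end{theorem}

\begin{proof}
Put $\omega=\alpha w>1$ and choose $u\ge3$ with $(\omega-1)(u-1)\ge3$. Cut the cycle of length $J=uw$ into consecutive paths $\cD_1,\dots,\cD_u$ of $w$ edges each. By Example \ref{ex:w} their coupling number is $w$. Choose $\nu\in\{2,w\}$ with $\nu-1-\alpha\nu\ne0$. This is possible for $w=2$ because $\alpha>1/2$, and for $w>2$ because $1/2\ne1-1/w$.

Let $v_j\in\mathbb Z_u^J$ be the indicator vector of $\cD_j$. Let $\Gamma_0$ be the quotient of $\mathbb Z_u^J$ by the subgroup $\{\sum_j\lambda_jv_j:\sum_j\lambda_j=0\}$. Write $c_e$ for the class of the $e$-th unit vector, and $c_0$ for the common class of the $v_j$. Since $w\ge2$, we have $c_e\ne0$. The sum of $c_e$ over a set of edges equals $c_0$ if and only if the set is a union of $k$ of the paths with $k\equiv1\pmod u$, that is, exactly one path.

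Let $\Lambda_1,\dots,\Lambda_u$ be subgroups of $\mathbb Z_2^N$, where $N$ and their orders will be chosen below. Put $\Gamma=\Gamma_0\times\mathbb Z_2^N$ and $c=(c_0,0)$. Let $Z_e=\{c_e\}\times\Lambda_j$ for the first $\nu$ edges of $\cD_j$, and $Z_e=\{(c_e,0)\}$ for its other edges. Define
\[
\Omega_j=\{i: z_e\in Z_e\text{ for }e\in\cD_j,\ z_e=0\text{ for }e\notin\cD_j\}.
\]
Then $|\Omega_j|=|\Gamma||\Lambda_j|^{\nu-1}$. By the preceding paragraph, the cells with $z_e\in Z_e\cup\{0\}$ for all $e$ are exactly those of $\bigcup_j\Omega_j$. Let $r$ be the average of the uniform distributions on $\Omega_1,\dots,\Omega_u$. Under $r$, the increment $z_e$ is zero with probability $1-1/u$. Otherwise it is uniform on $Z_e$, because $\nu\ge2$.

When a path is used for the first time, its increments are uniformly distributed by (\ref{eq:free}). So after $u$ steps we have, up to a constant factor, $A_e(0)=1$, $A_e=((u-1)|Z_e|)^{-\alpha}$ on $Z_e$, and $A_e=0$ elsewhere. From then on the iterates are mixtures of the uniform distributions on the $\Omega_j$, with masses proportional to numbers $q_j$. At time $u$ we may take
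\[
q_j=|\Lambda_j|^{\nu-1-\alpha\nu}.
\]
Put $b=\omega\log(u-1)>0$. As the exponent of $|\Lambda_j|$ is not zero, we can choose the orders so that $\log q_j-\log q_{j-1}\ge b$ for $2\le j\le u$.

By (\ref{eq:edge}), each later update via $\cD_j$ leaves $q_k$, $k\ne j$, unchanged and replaces $q_j$ by
\[
q_j\left(\frac{\sum_{k\ne j}q_k}{(u-1)q_j}\right)^{\omega}.
\]
Let $y_1,\dots,y_u$ be the values of $\log q_j$ at time $u$. For $t>u$ let $y_t$ be the logarithm of the number produced by the $t$-th update. Keeping only the most recently updated term of the sum, we get
\[
y_t-y_{t-1}\ge(\omega-1)(y_{t-1}-y_{t-u})-b.
\]
If the preceding $u-1$ differences are at least $d\ge b$, the next one is at least $3d-b\ge2d$. By induction $y_t-y_{t-1}\to\infty$. Hence $\min_jp^{(t)}(\Omega_j)\to0$, whereas $r(\Omega_j)=1/u$ for all $j$.
\end{proof}

\subsection{The unadjusted algorithm}

We finally consider the setting of the numerical experiments in \cite{ET}. The $J$-cycle is spanned by two paths, each obtained by deleting one edge. For $J=4$, $\cD_1$ omits $\{1,4\}$ and $\cD_2$ omits $\{2,3\}$. For $J\ge5$ we allow any two distinct edges to be omitted.

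\begin{theorem}\label{thm:unit}
For every $J\ge4$ there is a table with three levels per variable for which Algorithm 1 of \cite{ET} does not converge. For $J\ge5$ the table can be taken positive.
\end{theorem}

\begin{proof}
Take $\Gamma=\mathbb Z_3$, $c=0$ and $\alpha=1$.

Let $J=4$. Put frequency one in the three cells $(k,k,k,k)$, frequency two in the three cells $(k,k+1,k+2,k)$, and zero elsewhere. These two types of cells have increments $(0,0,0,0)$ and $(1,1,1,0)$. By (\ref{eq:edge}) and (\ref{eq:free}), after two steps $A_1,A_2,A_3\propto(1,2,0)$ and $A_4\propto(1,0,0)$. From then on the iterates are supported on the six cells.

Let $2x$ be the ratio of the mass of the second type to that of the first, so that $x=4$ at time two. The path $\cD_1$ contains three edges which distinguish the types, and $\cD_2$ contains two. Hence they map $x$ to $x^{-2}$ and to $x^{-1}$, respectively. Thus $x=4^{2^k}$ at time $2k+2$, while $x\to0$ along the odd times.

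Now let $J\ge5$. Choose three edges common to both paths and call them {\em active}. Define a table $n_0$ as follows. It equals 100 on the cells with $z=0$. It equals 1 on the cells whose active increments are all 1 or all 2 and whose other increments vanish. It is zero elsewhere. We use the positive table $n(i)=Nn_0(i)+1$ with a large integer $N$. Then $r(z_e=1)=r(z_e=2)$. The ratio $\rho_e=r(z_e=1)/r(z_e=0)$ is the same for the three active edges and tends to $1/100$ as $N\to\infty$. For the other edges it tends to zero.

By symmetry the iterates have $A_e\propto(1,a_e,a_e)$. The convolution of $(1,a,a)$ and $(1,b,b)$ is proportional to $(1,a\oplus b,a\oplus b)$, where
\[
a\oplus b=\frac{a+b+ab}{1+2ab}.
\]
On $[0,1]$ this operation is nondecreasing in each argument, with $a\oplus0=a$ and $a\oplus1=1$. The update (\ref{eq:edge}) becomes
\begin{equation}\label{eq:potts}
a_e\leftarrow\rho_e\Big/\bigoplus_{f\ne e}a_f.
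\end{equation}
The active edges always share a common value $a$. If their $\rho_e$ is $1/100$ and the other $a_f$ vanish, then (\ref{eq:potts}) maps $a$ to
\[
\psi(a)=\frac{1+2a^2}{100a(2+a)}.
\]
This function is decreasing on $(0,1]$, and
\[
\psi(0.009)<0.56,\quad\psi(0.04)>0.1229,\quad\psi(0.122)<0.0398,\quad\psi(0.6)>0.011.
\]
So $\psi$ maps each of $U_1=[0.009,0.04]$ and $U_2=[0.122,0.6]$ into the interior of the other. By continuity there is $\eta\in(0,0.001)$ such that (\ref{eq:potts}) still moves $a$ from each interval to the other, provided that the active $\rho_e$ is within $\eta$ of $1/100$ and all inactive $a_f$ are at most $\eta$. Take $N$ so large that the condition on the active $\rho_e$ holds and $\rho_f\le0.009\eta$ for all inactive edges.

The first step sets $a_e=\rho_e$ on $\cD_1$. The second step changes only the edge omitted by $\cD_1$, with a denominator in (\ref{eq:potts}) of at least $0.009$. Thus at time two we have $a\in U_1$, and all inactive parameters are at most $\eta$. As long as $a\in U_1\cup U_2$, the denominators are at least $0.009$, so the inactive parameters remain at most $\eta$. By induction $a$ alternates between $U_1$ and $U_2$ for ever.

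Since all $a_e\le1$, a cell with $z=0$ has probability at least $3^{-J}$. A cell with active increments 1 and other increments 0 has $a^3$ times that probability. Convergence of $p^{(t)}$ would therefore imply convergence of $a$, which is impossible.
\end{proof}

\section{Some discussions}
\label{sec:disc}

Our results describe the unadjusted algorithm in terms of the largest coupling number $w$ of the spanning family. If $w=1$, it converges for every table (Theorem \ref{thm:conv}). If $w=2$, it converges locally at every positive MLE (Proposition \ref{prop:stable}), but it may diverge from the uniform distribution (Theorem \ref{thm:div}). If $w\ge3$, even local stability may fail (Proposition \ref{prop:unstable}). Example \ref{ex:w} shows that a large submodel can have a small coupling number. It is therefore reasonable to take $w$ into account, besides the size, when choosing the submodels.

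The exponent $1/w$ is a worst-case value, and we do not claim that Algorithm B is faster than the conventional IPS on a given table. Theorem \ref{thm:opt} holds for each model separately, whereas the model in Theorem \ref{thm:div} depends on $\alpha$ and the table there has zeros. For a fixed model and family, the iteration might converge globally for some exponents above $1/w$ without being monotone. For the $J$-cycle spanned by two paths with $J-1$ edges, we do not know whether this happens in the range $1/(J-1)<\alpha\le2/(J-1)$.

\begin{thebibliography}{99}
\bibitem{AC} R. Aharoni and Y. Censor. Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. {\it Linear Algebra Appl.}, 120 (1989), 165--175.
\bibitem{By} C. Byrne. Block-iterative algorithms. {\it Int. Trans. Oper. Res.}, 16 (2009), 427--463.
\bibitem{CC} E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities. {\it Geom. Funct. Anal.}, 19 (2009), 373--405.
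\bibitem{Cs} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. {\it Ann. Probab.}, 3 (1975), 146--158.
\bibitem{DR} J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. {\it Ann. Math. Statist.}, 43 (1972), 1470--1480.
\bibitem{DS} W. E. Deming and F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. {\it Ann. Math. Statist.}, 11 (1940), 427--444.
\bibitem{EL} S. Eckstein and A. Lakhal. Exponential convergence of general iterative proportional fitting procedures. arXiv:2502.20264 (2025).
\bibitem{ET} Y. Endo and A. Takemura. Iterative proportional scaling via decomposable submodels for contingency tables. {\it Comput. Statist. Data Anal.}, 53 (2009), 966--978. arXiv:math/0603495.
\bibitem{La} S. L. Lauritzen. {\it Graphical Models}. Oxford University Press, 1996.
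\bibitem{Le} H.-G. Leimer. Optimal decomposition by clique separators. {\it Discrete Math.}, 113 (1993), 99--123.
\bibitem{MPTD} C. J. Maddison, D. Paulin, Y. W. Teh and A. Doucet. Dual space preconditioning for gradient descent. {\it SIAM J. Optim.}, 31 (2021), 991--1016.
\bibitem{MT} M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. {\it IEEE Trans. Inform. Theory}, 56 (2010), 2699--2713.
\bibitem{ST} Y. She and S. Tang. Iterative proportional scaling revisited: a modern optimization perspective. {\it J. Comput. Graph. Statist.}, 28 (2019), 48--60.
\bibitem{Ta} R. E. Tarjan. Decomposition by clique separators. {\it Discrete Math.}, 55 (1985), 221--232.
\end{thebibliography}

\end{document}
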